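\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Partially Performative Prediction without Differentiating the Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
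In partially performative prediction, the data react to the deployed model and also drift on their own. Lee and Zrnic proved that repeated risk minimization follows the moving stable points of such an environment, with regret controlled by their path length. They proved a companion bound for zeroth-order descent and the moving optimal points. Both proofs pass through the gradient of an averaged function. We give elementary proofs of both theorems that only compare values of the risk. For stability, we exchange two minimizers and subtract the resulting inequalities, which cancels the exogenous distribution. For optimality, we reflect the random search direction and apply convexity to three collinear points, which removes the smoothed surrogate and Stokes' theorem from the analysis. The algorithms, hypotheses and parameters are unchanged, and the constants are equal or smaller.
\end{abstract}

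\section{Introduction}
\label{sec:intro}

A lender who updates a scoring rule faces a population that changes for two reasons: applicants adapt to the rule, and the economy moves regardless of it. The first effect is the subject of performative prediction \cite{perdomo20}, where a model $\theta$ generates data from a distribution $\gD(\theta)$. Lee and Zrnic \cite{lee26} add the second effect by drawing the data of round $t$ from
\begin{equation}
\label{eq:model}
    \gD_t(\theta)=(1-\alpha_t)\gD(\theta)+\alpha_tP_t ,
\end{equation}
where the distributions $P_t$ and the weights $\alpha_t\in[0,1]$ do not depend on the learner.

Each round then has its own stable point $\theta_t^\PS$ and its own optimal point $\theta_t^\PO$. The two headline theorems of \cite{lee26} bound the regret against these sequences in terms of their increments
\[
    \Delta_t^\PS=\norm{\theta_t^\PS-\theta_{t+1}^\PS},\qquad
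    \Delta_t^\PO=\norm{\theta_t^\PO-\theta_{t+1}^\PO}.
\]
Neither theorem concerns an algorithm that is defined through gradients. One algorithm minimizes a risk, and the other evaluates it at two points. Yet the existing proofs differentiate an expected loss in the first case and a ball average of the risk in the second. We show that both detours can be avoided.

\subsection{Our contributions}

We start with the first main theorem of \cite{lee26} (Theorem~1.1 there, stated formally as Theorem~3.2).

\begin{theorem}[Informal]
\label{thm:inf1}
For a strongly convex loss that is smooth in the data, and sufficiently weak performative feedback, repeated risk minimization has stability regret $\gO(1+\sum_{t<T}\Delta_t^\PS)$.
\end{theorem}

The argument fits in one display. Let $a$ be the retrained model, let $b$ be the current stable point, and put $h(z)=\ell(z,a)-\ell(z,b)$. Each model beats the other by $\frac\mu2\norm{a-b}^2$ on the distribution for which it is optimal, and $h$ is $\beta_z\norm{a-b}$-Lipschitz. In the notation of Section~\ref{sec:prelim}, this gives
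\[
    \mu\norm{a-b}^2\le(1-\alpha_t)\bigl(\E_{\gD(b)}h-\E_{\gD(\theta_t)}h\bigr)
    \le(1-\alpha_t)\,\beta_z\norm{a-b}\cdot\epsilon\norm{\theta_t-b}.
\]
It remains to divide by $\norm{a-b}$, add the drift, and sum over $t$. There is no differentiation under the expectation, no first-order optimality condition, no monotonicity of gradients, and no Wasserstein estimate for mixtures. In their place we use a two-line growth inequality and the mean value inequality for the loss. Minimizers on the boundary need no special treatment, and the argument extends to nonconvex problems on metric spaces (Remark~\ref{rem:metric}).

We then treat the second main theorem (Theorem~1.2 there, stated formally as Theorem~5.2).

\begin{theorem}[Informal]
\label{thm:inf2}
For convex, Lipschitz performative risks on $\Theta\subset\R^d$, two-point zeroth-order descent has optimality regret $\gO(d\sqrt T(1+\sum_{t<T}\Delta_t^\PO))$.
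\end{theorem}

The usual proof averages the risk over a ball and identifies the gradient of that average by Stokes' theorem. It then bounds the regret for the average and transfers the bound back. We work with the risk itself. If the search direction is reflected across the hyperplane orthogonal to the direction of the comparator, the two resulting query points lie on a line that passes close to the comparator. Convexity on this line gives the inequality that descent requires (Lemma~\ref{lem:reflect}). We need only two facts about a random unit vector: its law is orthogonally invariant, and each coordinate has second moment $1/d$. A single summation then yields all four optimality bounds of \cite[Theorems~5.2 and~5.3]{lee26}.

\subsection{Related work}

The contraction property of retraining is due to Perdomo et al.\ \cite{perdomo20}, whose proof is adapted in \cite{lee26} and extended to general norms in \cite{anagnostides26}. It also follows by combining a gradient deviation bound \cite[Lemma~2.1]{drusvyatskiy23} with a bound on the drift of minimizers \cite[Lemma~1]{cutler23}. The shortest version we know is in the survey of Hardt and Mendler-D\"unner \cite{hardt23}. They also use one scalar test function, namely a directional derivative of the loss. Their proof is written for a static map and for minimizers at which the expected gradient vanishes, and it takes the first-order calculus of expected risks as given. On the page it is about as long as our contraction proof, so our gain over it lies in prerequisites and generality rather than in line count.

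Comparing minimizers through quadratic growth and the Lipschitz constant of a difference of objectives is a classical idea; see Bonnans and Shapiro \cite[Proposition~4.32]{bonnans00}. Drusvyatskiy and Xiao \cite[Lemma~2.2]{drusvyatskiy23} bound the effect of distribution shift on differences of risk values, by integrating their bound on expected gradients. Our stability proof combines these two ideas, applied to the loss before any expectation is taken. The passage from a contraction to a path-length bound is standard \cite{mokhtari16}. Gradient methods that track moving stable points are analyzed in \cite{cutler23,wood21}.

The smoothing analysis of zeroth-order descent comes from Flaxman, Kalai and McMahan \cite{flaxman05}, and its two-point form from Agarwal, Dekel and Xiao \cite{agarwal10}. It is the route taken in the books \cite{hazan19,lattimore24}. Dynamic regret bounds appear in \cite{yang16,zhao21,he25}, including sharper rates for other step sizes or algorithms. Nesterov and Spokoiny \cite{nesterov17} observed that the gradient of a Gaussian smoothing is an approximate subgradient. Lemma~\ref{lem:reflect} is a statement of that kind, and pairing the ends of parallel chords is familiar from proofs of the divergence theorem. We are not aware of an earlier use of this pairing to bypass smoothing. The shrunken domain that we use is from \cite{flaxman05}, and the final summation is that of Zinkevich \cite{zinkevich03}.

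\section{Preliminaries}
\label{sec:prelim}

We work in the setting of \cite{lee26}. The set $\Theta\subset\R^d$ is convex and compact with diameter $D_\Theta$, and the data follow \eqref{eq:model} for fixed sequences $\alpha_t$ and $P_t$. For a distribution $Q$, write $\mathrm R_Q(\theta)=\E_{Z\sim Q}[\ell(Z,\theta)]$. As in \cite{lee26}, risks are understood to be finite and their minima to be attained.

Let $\gG_t(\theta)$ be the minimizer of $\mathrm R_{\gD_t(\theta)}$ over $\Theta$. The \emph{stable point} $\theta_t^\PS$ is a fixed point of $\gG_t$. The \emph{optimal point} $\theta_t^\PO$ minimizes the \emph{performative risk} $\PR_t(\theta)=\mathrm R_{\gD_t(\theta)}(\theta)$. An algorithm that deploys $\phi_1,\dots,\phi_T$ has stability and optimality regrets
\[
    \Reg_T^\PS=\sum_{t=1}^T\bigl(\E[\PR_t(\phi_t)]-\PR_t(\theta_t^\PS)\bigr),\qquad
    \Reg_T^\PO=\sum_{t=1}^T\bigl(\E[\PR_t(\phi_t)]-\PR_t(\theta_t^\PO)\bigr).
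\]
If it deploys two models in a round, it is charged the larger of the two expected risks.

A function $f:\Theta\to\R$ is \emph{$m$-strongly convex} if, for all $p,q\in\Theta$ and $s\in[0,1]$,
\begin{equation}
\label{eq:sc}
    f\bigl((1-s)p+sq\bigr)\le(1-s)f(p)+sf(q)-\tfrac m2\,s(1-s)\norm{q-p}^2 .
\end{equation}
The case $m=0$ is convexity. The tangent-line definition used in \cite{lee26} implies \eqref{eq:sc}: apply it from the intermediate point to $p$ and to $q$, and average with weights $1-s$ and $s$. Inequality \eqref{eq:sc} is preserved by expectations, so it passes from the loss to every risk $\mathrm R_Q$.

The loss is \emph{$\beta_z$-smooth in $z$}, and the map $\gD$ is \emph{$\epsilon$-sensitive}, if for all arguments
\[
    \norm{\nabla_\theta\ell(z,\theta)-\nabla_\theta\ell(z',\theta)}\le\beta_z\norm{z-z'},
    \qquad
    \gW_1\bigl(\gD(\theta),\gD(\theta')\bigr)\le\epsilon\norm{\theta-\theta'},
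\]
respectively. Here $\gW_1(Q,Q')$ is the infimum of $\E\norm{Z-Z'}$ over couplings of $Q$ and $Q'$. If $h$ is $K$-Lipschitz, then averaging $h(Z)-h(Z')\le K\norm{Z-Z'}$ over couplings gives
\begin{equation}
\label{eq:w1}
    \E_Qh-\E_{Q'}h\le K\,\gW_1(Q,Q').
\end{equation}

\section{Repeated risk minimization by exchanging minimizers}
\label{sec:rrm}

Repeated risk minimization starts at any $\theta_1\in\Theta$, deploys $\theta_t$ in round $t$, and updates
\begin{equation}
\tag{RRM}
    \theta_{t+1}=\gG_t(\theta_t).
\end{equation}
The exchange argument controls one such update.

\begin{lemma}
\label{lem:exchange}
Let $\ell$ be $\mu$-strongly convex in $\theta$, with $\mu>0$, and $\beta_z$-smooth in $z$. Let $\gD$ be $\epsilon$-sensitive. Then, for all $\theta,\theta'\in\Theta$,
\[
    \norm{\gG_t(\theta)-\gG_t(\theta')}\le\frac{(1-\alpha_t)\epsilon\beta_z}{\mu}\,\norm{\theta-\theta'}.
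\]
\end{lemma}

The proof is in Appendix~\ref{app:exchange}. When the factor is below one, Banach's fixed point theorem also confirms that $\theta_t^\PS$ exists and is unique. Summing the lemma over the rounds gives \cite[Theorem~3.2]{lee26} with its exact constant.

\begin{theorem}
\label{thm:rrm}
In the setting of Lemma~\ref{lem:exchange}, let every $\PR_t$ be $L$-Lipschitz. Put $\alpha_{\min}=\min_{t\le T}\alpha_t$ and $\gamma=(1-\alpha_{\min})\epsilon\beta_z/\mu$. If $\gamma<1$, then RRM satisfies
\[
    \Reg_T^\PS\le\frac{L}{1-\gamma}\left(\norm{\theta_1-\theta_1^\PS}+\sum_{t=1}^{T-1}\Delta_t^\PS\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:rrm}. It uses strong convexity only for the risks $\mathrm R_{\gD_t(\theta)}$, so it also covers the weaker hypothesis of \cite[Remark~2.1]{lee26}.

\begin{remark}
\label{rem:metric}
In fact only two properties of the loss enter. First, each risk $\mathrm R_{\gD_t(\theta)}$ exceeds its minimum by at least $\mu/2$ times the squared distance to its minimizer. Second, $z\mapsto\ell(z,a)-\ell(z,b)$ is Lipschitz with constant $\beta_z$ times the distance from $a$ to $b$. With these as the hypotheses, both results hold on any complete metric space $\Theta$, by the same proofs.

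For example, take the linear loss $\ell(z,\theta)=-\ip z\theta$ on the unit sphere. A distribution with mean $\bar z\ne0$ has minimizer $b=\bar z/\norm{\bar z}$ and excess risk $\frac12\norm{\bar z}\norm{\theta-b}^2$. The theorem therefore applies with $\beta_z=1$ whenever every $\gD_t(\theta)$ has a mean of norm at least $\mu$, although the domain is not convex and the loss is not strongly convex.
\end{remark}

\section{Achieving optimality by reflecting the search direction}
\label{sec:zo}

In this section we adopt the standing assumptions of \cite[Section~5]{lee26}: $|\ell|\le F$, and $r\mathbb B\subset\Theta$, where $\mathbb B$ is the closed unit ball. Fix $0<\delta\le r$ and put $\rho=\delta/r$. In each round, draw a fresh uniform unit vector $u_t$ and update
\[
    \theta_{t+1}=\Pi_{(1-\rho)\Theta}(\theta_t-\eta_tg_t),
\]
where $\Pi$ is the Euclidean projection and $g_t$ is one of
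\begin{align}
    g_t&=\frac d{2\delta}\bigl(\PR_t(\theta_t+\delta u_t)-\PR_t(\theta_t-\delta u_t)\bigr)u_t, \tag{ZGD2}\\
    g_t&=\frac d\delta\,\ell(Z_t,\theta_t+\delta u_t)\,u_t,\qquad Z_t\sim\gD_t(\theta_t+\delta u_t). \tag{ZGD}
\end{align}
ZGD2 deploys both models $\theta_t\pm\delta u_t$, while ZGD deploys only $\theta_t+\delta u_t$. For the first round to be defined, the starting point must satisfy $\theta_1+\delta\mathbb B\subset\Theta$. Later iterates have this property automatically, because $(1-\rho)\Theta+\rho\,r\mathbb B\subset\Theta$ by convexity.

The following inequality takes the place of the smoothing argument.

\begin{lemma}
\label{lem:reflect}
Let $f:\Theta\to\R$ be continuous and $m$-strongly convex, with $m\ge0$. Let $x+\delta\mathbb B$ and $y+\delta\mathbb B$ lie in $\Theta$. Then a uniform unit vector $u$ satisfies
\[
    \frac d\delta\,\E\bigl[f(x+\delta u)\ip u{x-y}\bigr]
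    \ge\min_{\norm v=1}\bigl\{f(x+\delta v)-f(y+\delta v)\bigr\}+\frac m2\norm{x-y}^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:reflect}. The lemma leads to one bound for both algorithms, with or without strong convexity.

\begin{theorem}
\label{thm:zo}
Let every $\PR_t$ be $L$-Lipschitz and $m$-strongly convex, with $m\ge0$. Take $\eta_t=1/\kappa_t$, where $\kappa_t=\kappa_0+mt$, $\kappa_0\ge0$ and $\kappa_1>0$. Put $M=dL$ for ZGD2 and $M=dF/\delta$ for ZGD. Then
\begin{equation}
\label{eq:master}
    \Reg_T^\PO\le\frac{\kappa_0D_\Theta^2}2+\frac{M^2}2\sum_{t=1}^T\frac1{\kappa_t}
    +2\delta\Bigl(L+\frac Fr\Bigr)T+(1-\rho)D_\Theta\sum_{t=1}^{T-1}\kappa_t\Delta_t^\PO .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:zo}. The two corollaries below follow by substitution into \eqref{eq:master}. In the strongly convex case take $(m,\kappa_0)=(\mu',0)$ and use $\sum_{t\le T}1/t\le1+\log T$. In the convex case take $(m,\kappa_0)=(0,1/\eta)$.

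\subsection{Two deployments per round}

The parameters here are those of \cite[Theorem~5.2]{lee26}. In each case the condition on $T$ says exactly that $\delta\le r$.

\begin{corollary}
Let every $\PR_t$ be $L$-Lipschitz. If every $\PR_t$ is $\mu'$-strongly convex and $T\ge\frac{d^2L}{6\mu'r}$, then ZGD2 with $\eta_t=\frac1{\mu't}$ and $\delta=\frac{d^2L}{6\mu'T}$ satisfies
\[
    \Reg_T^\PO\le\frac{d^2L^2}{2\mu'}\Bigl(\frac53+\log T+\frac{2F}{3Lr}\Bigr)
    +(1-\rho)\mu'D_\Theta\sum_{t=1}^{T-1}t\,\Delta_t^\PO .
\]
If every $\PR_t$ is convex and $T\ge\frac{d^2D_\Theta^2}{36r^2}$, then ZGD2 with $\eta_t=\eta=\frac{D_\Theta}{dL\sqrt T}$ and $\delta=\frac{dD_\Theta}{6\sqrt T}$ satisfies
\[
    \Reg_T^\PO\le dD_\Theta\sqrt T\Bigl(\frac43L+\frac F{3r}\Bigr)
    +(1-\rho)\,dL\sqrt T\sum_{t=1}^{T-1}\Delta_t^\PO .
\]
\end{corollary}

The proof in \cite{lee26} gives the same expressions with $2$ and $\frac32$ in place of $\frac53$ and $\frac43$.

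\subsection{One deployment per round}

Taking $M=dF/\delta$ recovers \cite[Theorem~5.3]{lee26}.

\begin{corollary}
Let every $\PR_t$ be $L$-Lipschitz, and let $T\ge2$ be large enough that the choice of $\delta$ below is at most $r$. If every $\PR_t$ is $\mu'$-strongly convex, then ZGD with $\eta_t=\frac1{\mu't}$ and $\delta\propto d^{2/3}\bigl(\frac{1+\log T}T\bigr)^{1/3}$ satisfies
\[
    \Reg_T^\PO=\gO\Bigl(d^{2/3}T^{2/3}(\log T)^{1/3}+\sum_{t<T}t\,\Delta_t^\PO\Bigr).
\]
If every $\PR_t$ is convex, then ZGD with $\eta_t=\eta\propto d^{-1/2}T^{-3/4}$ and $\delta\propto d^{1/2}T^{-1/4}$ satisfies
\[
    \Reg_T^\PO=\gO\Bigl(d^{1/2}T^{3/4}\Bigl(1+\sum_{t<T}\Delta_t^\PO\Bigr)\Bigr).
\]
\end{corollary}

\section{Conclusion}

Both headline bounds for partially performative prediction follow from the convexity inequality \eqref{eq:sc} and one symmetry. For stability the symmetry exchanges two minimizers, and for optimality it exchanges the two ends of a chord. The rates are those of \cite{lee26}; our contribution is the route to them. We have not revisited the first-order algorithms of \cite[Section~4]{lee26}, whose updates are themselves defined by gradients. It would be interesting to know which of their guarantees survive under the weaker hypotheses of Remark~\ref{rem:metric}.

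\appendix

\section{Proofs for repeated risk minimization}

\subsection{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}

\begin{proof}
If $p$ minimizes a $\mu$-strongly convex function $f$ over $\Theta$, the left side of \eqref{eq:sc} is at least $f(p)$. Subtracting $f(p)$, dividing by $s$ and letting $s\downarrow0$ gives
\begin{equation}
\label{eq:growth}
    f(q)-f(p)\ge\tfrac\mu2\norm{q-p}^2\qquad\text{for all }q\in\Theta.
\end{equation}

Put $a=\gG_t(\theta)$, $b=\gG_t(\theta')$ and $h(z)=\ell(z,a)-\ell(z,b)$. The difference $h(z)-h(z')$ is the increment from $b$ to $a$ of $\ell(z,\cdot)-\ell(z',\cdot)$, a function whose gradient has norm at most $\beta_z\norm{z-z'}$. By the mean value inequality, $h$ is $\beta_z\norm{a-b}$-Lipschitz.

Now add \eqref{eq:growth} for $\mathrm R_{\gD_t(\theta')}$, which is minimized at $b$, to \eqref{eq:growth} for $\mathrm R_{\gD_t(\theta)}$, which is minimized at $a$. The terms involving $P_t$ cancel, and \eqref{eq:w1} and sensitivity bound what remains:
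\begin{align*}
    \mu\norm{a-b}^2\le\E_{\gD_t(\theta')}h-\E_{\gD_t(\theta)}h
    &=(1-\alpha_t)\bigl(\E_{\gD(\theta')}h-\E_{\gD(\theta)}h\bigr)\\
    &\le(1-\alpha_t)\,\beta_z\norm{a-b}\cdot\epsilon\norm{\theta-\theta'}.
\end{align*}
If $a\ne b$, divide by $\mu\norm{a-b}$. Otherwise there is nothing to prove.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rrm}}
\label{app:rrm}

\begin{proof}
Let $e_t=\norm{\theta_t-\theta_t^\PS}$ and $S=\sum_{t\le T}e_t$. The map $\gG_t$ sends $\theta_t$ to $\theta_{t+1}$ and fixes $\theta_t^\PS$, so Lemma~\ref{lem:exchange} and the triangle inequality give $e_{t+1}\le\gamma e_t+\Delta_t^\PS$. Summing over $t<T$ yields
\[
    S\le e_1+\gamma S+\sum_{t<T}\Delta_t^\PS .
\]
Solve for $S$, and use $\Reg_T^\PS\le LS$, which holds because each $\PR_t$ is $L$-Lipschitz.
\end{proof}

\section{Proofs for zeroth-order descent}

\subsection{Proof of Lemma~\ref{lem:reflect}}
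\label{app:reflect}

\begin{proof}
Suppose that $p$, $q$ and $q^+=q+\lambda(q-p)$ lie in $\Theta$, with $\lambda\ge0$. Apply \eqref{eq:sc} to the endpoints $p,q^+$ with $s=1/(1+\lambda)$, so that the intermediate point is $q$. Multiplying by $1+\lambda$ and using $\lambda(1+\lambda)\ge\lambda$ gives
\begin{equation}
\label{eq:chord}
    f(q^+)-f(q)\ge\lambda\Bigl(f(q)-f(p)+\tfrac m2\norm{q-p}^2\Bigr).
\end{equation}

Let $c$ be the right side of the claimed inequality, and let $w=x-y$. Both sides vanish if $w=0$, so assume $w\ne0$. Let $u'=u-2\ip uw w/\norm w^2$ be the reflection of $u$ across $w^\perp$. If $\ip uw\ge0$, use \eqref{eq:chord} with
\[
    p=y+\delta u',\qquad q=x+\delta u',\qquad q^+=x+\delta u,\qquad\lambda=2\delta\ip uw/\norm w^2 .
\]
The factor multiplying $\lambda$ is at least $c$. Multiplying through by $\ip uw$, we obtain
\[
    \bigl(f(x+\delta u)-f(x+\delta u')\bigr)\ip uw\ge2\delta c\,\frac{\ip uw^2}{\norm w^2}.
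\]
Since $\ip{u'}w=-\ip uw$, exchanging $u$ and $u'$ changes neither side. The inequality therefore holds for every unit vector $u$.

Take expectations. As $u'$ is also uniform, the left side has mean $2\,\E[f(x+\delta u)\ip uw]$. The right side has mean $2\delta c/d$, because the $d$ squared coordinates of $u$ in any orthonormal basis have equal means and sum to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zo}}
\label{app:zo}

\begin{proof}
For both algorithms, $\norm{g_t}\le M$ and $\E[g_t\mid\theta_t]=\frac d\delta\E_u[\PR_t(\theta_t+\delta u)u]$. The identity follows from the symmetry $u\mapsto-u$ for ZGD2, and from averaging over $Z_t$ for ZGD.

Put $y_t=(1-\rho)\theta_t^\PO$ for $t\le T$, $y_{T+1}=y_T$, and $A_t=\E\norm{\theta_t-y_t}^2$. For a unit vector $v$ we have $y_t+\delta v=(1-\rho)\theta_t^\PO+\rho\,rv$. Convexity, the bound $|\PR_t|\le F$ and the Lipschitz property give
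\[
    \PR_t(y_t+\delta v)\le\PR_t(\theta_t^\PO)+2\rho F,
    \qquad
    |\PR_t(\theta_t+\delta v)-\PR_t(\theta_t)|\le\delta L .
\]
The second estimate applies in particular to any deployed model $\phi_t$. Hence Lemma~\ref{lem:reflect}, applied conditionally on $\theta_t$ with $(f,x,y)=(\PR_t,\theta_t,y_t)$, shows that
\begin{equation}
\label{eq:round}
    \E[\PR_t(\phi_t)]-\PR_t(\theta_t^\PO)
    \le\E\ip{g_t}{\theta_t-y_t}-\frac m2A_t+2\delta\Bigl(L+\frac Fr\Bigr).
\end{equation}

The squared distance from $\theta_{t+1}$ is $2D_\Theta$-Lipschitz on $\Theta$, and projecting onto $(1-\rho)\Theta$ does not increase the distance to $y_t$. Thus
\[
    \norm{\theta_{t+1}-y_{t+1}}^2\le\norm{\theta_t-y_t-g_t/\kappa_t}^2+2D_\Theta\norm{y_t-y_{t+1}} .
\]
Expand the square, take expectations, multiply by $\kappa_t/2$, and use $\kappa_t-m=\kappa_{t-1}$:
\[
    \E\ip{g_t}{\theta_t-y_t}-\frac m2A_t
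    \le\frac{\kappa_{t-1}A_t-\kappa_tA_{t+1}}2+\frac{M^2}{2\kappa_t}+D_\Theta\kappa_t\norm{y_t-y_{t+1}} .
\]
Insert this in \eqref{eq:round} and sum over $t\le T$. The first terms telescope to at most $\kappa_0A_1/2\le\kappa_0D_\Theta^2/2$. Finally, $\norm{y_t-y_{t+1}}$ equals $(1-\rho)\Delta_t^\PO$ for $t<T$ and vanishes for $t=T$, which gives \eqref{eq:master}.
\end{proof}

\end{document}
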